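# Tensor Quadratic Eigenvalue Complementarity Problems with Exponentially Many Solutions for Every Middle Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, on the exponential scale, how many solutions of the complementarity problem for the pencil $\lambda^2\mathcal A+\lambda\mathcal B+\mathcal C$ can be guaranteed by $\mathcal A$ and $\mathcal C$ alone. Fix an order $m\ge3$ and $1<q<m$. In every sufficiently large dimension $n$ there is a nonempty open set of tensors $\mathcal C$ such that, for every strictly copositive $\mathcal A$ and every $\mathcal B$, there are at least $q^n$ solutions $(\lambda,x)$ with $\lambda>0$ and at least $q^n$ with $\lambda<0$. The threshold $m$ is optimal, and the statement is false for matrices. The conclusion also holds for every $\mathcal A$ that is not an $S_0$-tensor (with nonnegative diagonal if $m=3$), although $\mathcal A$ and $\mathcal C$ then both have degree zero. We also show that, for fixed $m\geq 3$, the $R_0$-tensors form $m^{(1+o(1))n^{m+1}/(m-1)!}$ connected components.

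**Key words:** *tensor quadratic eigenvalue complementarity problem, strictly copositive tensor, $R_0$-tensor, topological degree*

**Mathematics Subject Classification:** *15A18, 15A69, 90C33, 14P25*

## 1 Introduction

For matrices $A,B,C\in\mathbb R^{n\times n}$, the quadratic eigenvalue complementarity problem asks for a scalar $\lambda$ and a nonzero $x\ge0$ such that $(\lambda^2A+\lambda B+C)x$ is nonnegative and orthogonal to $x$. Seeger [15] introduced this problem and proved solvability under conditions involving all three matrices. Brás, Iusem and Júdice [2] found a sufficient condition that does not involve $B$.

Let $\mathbb R^{[m,n]}$ be the space of real tensors of order $m$ and dimension $n$, and put
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$
Li, Du and Zhang [10] studied the problem TQEiCP$(\mathcal A,\mathcal B,\mathcal C)$ of finding $(\lambda,x)$ with
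$$x\ge0,\quad w=(\lambda^2\mathcal A+\lambda\mathcal B+\mathcal C)x^{m-1}\ge0,\quad x^Tw=0,\quad \mathbf 1_n^Tx=1.\tag{1.1}$$
We call the pair $(\lambda,x)$ a solution and $\lambda$ an eigenvalue. They proved that if $\mathcal A$ is strictly copositive and $\mathcal C$ is not an $S_0$-tensor, then there are a positive and a negative eigenvalue for every $\mathcal B$.

Degree theory [3, 7, 9] explains this result: the two hypotheses give $\mathcal A$ degree one and $\mathcal C$ degree zero. But the degree counts solutions with multiplicity. For an individual $\mathcal B$, a difference of degrees guarantees only one solution for each sign of $\lambda$, and equal degrees guarantee none. In the other direction, the resultant method of Ling, He and Qi [11, 12] (see also [5]) bounds the number of solutions of a generic problem by $2nm^{n-1}$.

How many solutions can $\mathcal A$ and $\mathcal C$ force? Define
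$$\operatorname{sol}(m,n)=\max_{\mathcal A,\,\mathcal C\ R_0\text{-tensors}}\ \min_{\mathcal B}\ \#\{\text{solutions of (1.1)}\}.$$
To our knowledge, earlier existence theorems give only $\operatorname{sol}(m,n)\ge2$. We prove in Theorem 3.9 that
$$\lim_{n\to\infty}\operatorname{sol}(m,n)^{1/n}=m\qquad\text{for every } m\ge3.$$
One open set of tensors $\mathcal C$ of degree zero works for all strictly copositive $\mathcal A$. It also works for all $\mathcal A$ that are not $S_0$-tensors, provided that their diagonal is nonnegative when $m=3$. For almost every $\mathcal B$ the solutions have distinct eigenvalues, while for exceptional $\mathcal B$ they may share one. No symmetry is imposed. The proof uses both that the pencil is quadratic and that $m\ge3$, and Proposition 3.10 shows that no such open set exists for matrices.

The construction also measures how much the degree misses. Two $R_0$-tensors in different connected components force solvability for every $\mathcal B$. Theorem 4.2 determines the logarithm of the number of components asymptotically, for fixed $m\ge3$. Related counts are known for polynomial threshold functions [1] and for orientations arising from linear complementarity [6]. Vassiliev [16] studied complements of real resultants in three variables. Our proof borrows the extension property of random structures [4], and the idea, familiar from [14], of fixing numerical parameters through incidences.

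Section 2 collects definitions and upper bounds. Section 3 gives the construction and proves the main theorem. Section 4 counts the components, and Section 5 concludes.

## 2 Preliminaries

Put $p=m-1$. Problem (1.1) depends on a tensor only through the map $x\mapsto\mathcal Ax^{p}$. We therefore identify tensors with elements of the space $\mathcal P$ of homogeneous polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree $p$. Its dimension is
$$D=n\binom{n+p-1}{p}.$$
For $F\in\mathcal P$, let $F[i,x^\mu]$ be the coefficient of $x^\mu$ in the row $F_i$, and let $\|F\|$ be the largest absolute value of a coefficient. The *index set* of the position $(i,x^\mu)$ is $\{i\}\cup\operatorname{supp}\mu$. The positions $(i,x_i^p)$ are *diagonal*. We write $x^J=\prod_{j\in J}x_j$.

**Definition 2.1.** A *complementary ray* of $F$ is a ray spanned by a nonzero $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. The map $F$ is $R_0$ if it has no complementary ray. It is $S_0$ if $F(x)\ge0$ for some nonzero $x\ge0$. It is *strictly copositive* if $x^TF(x)>0$ for all nonzero $x\ge0$.

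Thus the solutions of (1.1) correspond to the complementary rays of the maps $P_\lambda=\lambda^2\mathcal A+\lambda\mathcal B+\mathcal C$.

A *scaling* of $F$ is a map $\operatorname{diag}(r)F(\operatorname{diag}(d)x)$ with $r,d>0$. Scalings preserve the $S_0$ property and the number of complementary rays.

The $R_0$ maps form an open set [8]. The *degree* of an $R_0$ map is the local degree of $\min\{x,F(x)\}$ at the origin [7]. It is locally constant. Strictly copositive maps are $R_0$ of degree one, and maps that are not $S_0$ are $R_0$ of degree zero. By homotopy invariance and Sard's theorem, for almost every $c\in\mathbb R^n$,
$$\deg F=\sum_{x:\ \min\{x,F(x)+c\}=0}\operatorname{sign}\det\big(\partial_jF_i(x)\big)_{i,j\in\operatorname{supp}x},\tag{2.1}$$
where all the determinants are nonzero and the empty determinant is 1.

**Proposition 2.2.** (i) *If $\mathcal C$ is $R_0$, then for every $\mathcal A$ and almost every $\mathcal B$, problem* (1.1) *has at most $2nm^{n-1}$ solutions, and their eigenvalues are distinct.*

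(ii) *The $R_0$ maps form at most $(2nm^{n-1}+1)^{D+1}$ components.*

(iii) *If $\mathcal A$ and $\mathcal C$ lie in different components, then* (1.1) *has a positive and a negative eigenvalue for every $\mathcal B$.*

*Proof.* Let $\Phi(F)$ be the product of the resultants of all principal subsystems of $F$. It is a nonzero polynomial of degree $\sum_k\binom nk kp^{k-1}=nm^{n-1}$, and it vanishes whenever $F$ is not $R_0$.

(i) For almost every $\mathcal B$ we have $\Phi(P_1)\ne0$, so there are at most $2nm^{n-1}$ eigenvalues. Two distinct rays with supports $R,R'$ depend on $|R|+|R'|-2$ parameters. For both to be complementary, $F$ must satisfy $|R|+|R'|$ independent linear equations. So the maps with two complementary rays form a semialgebraic set of codimension at least two. For almost every $\mathcal B$, the curve $\{P_\lambda:\lambda\neq0\}$ misses this set.

(ii) Every component contains a component of $\{\Phi\ne0\}$. This set is homeomorphic to the hypersurface $t\Phi=1$ in $\mathbb R^{D+1}$. By [13], a hypersurface of degree $e$ in $\mathbb R^{D+1}$ has at most $e(2e-1)^D$ components.

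(iii) The path $P_\lambda/(1+\lambda^2)$ joins $\mathcal C$ to $\mathcal A$ along each half-line. □

## 3 Forced Solutions of TQEiCP

Fix $m\ge3$ and $1<q<q_1<m$, and let $n$ be large. Implied constants depend only on $m$. Those in error terms that tend to zero with $n$ may also depend on the other fixed choices made below.

We construct a small ball in $\mathcal P$ crossed by many hypersurfaces of maps that are not $R_0$. Every direction other than a scaling is transversal to exponentially many of them. A pencil can then leave the scalings of this ball only by crossing many hypersurfaces or by letting the scaling degenerate. We show that both events produce many solutions.

### 3.1 A network and its polynomial map

Partition the indices into sets $W,V,U$ with $\sqrt n\le|W|,|V|\le2\sqrt n$. Put
$$L=m\lceil10\log_2n\rceil,\qquad\Lambda=\{2^{-l}:0\le l\le L\}\cup\{1-2^{-l}:1\le l\le L\}.$$

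A *team* is a set of $p$ indices. An *arc* is a pair $(i,J)$ consisting of a team $J$, its tail, and an index $i\notin J$, its head. It is *carried* by the $m$-set $J\cup\{i\}$.

In a *network*, each $m$-set carries at most one arc, and each arc has a label $\ell(i,J)\in\Lambda$. An $m$-set with two or more indices outside $W$ carries nothing. A *unit arc* has label 1. An index $i\notin W$ is *linked* to $X\subseteq W$ if $J\cup\{i\}$ carries an arc for some team $J\subseteq X$. Put $K=12m$.

**Lemma 3.1.** *There are a network and an integer $f=f(n)\to\infty$ with the following properties.*

(N1) *Let $|X|\le K$. Prescribe, within the above rules, what each set $J\cup\{w\}$ with $J\subseteq X$ carries. Then some $w\in W\setminus X$ realizes the prescription. If $X\subseteq W$, so do at least $2K$ indices of $V$.*

(N2) *If $X\subseteq W$ and $|X|\le f$, then at most a fraction $2/f$ of $V$, and of $U$, is linked to $X$.*

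(N3) *Every $X\subseteq W$ with $|X|\ge f$ has a nonempty subset $X'$ in which each index is the head of two unit arcs with tails in $X'$.*

*Proof.* Put $a=1+m|\Lambda|$, which is of order $\log n$, and $f=a^{10m}$. Treat the $m$-sets independently. A set inside $W$ receives one of the $a$ possibilities uniformly. A set with exactly one index outside $W$ is treated in this way with probability $f^{-m}$, and otherwise carries nothing.

In (N1), the candidates succeed independently, each with probability at least $(\log n)^{-O(1)}$. There are $n^{O(1)}$ prescriptions, so a union bound applies.

In (N2), indices are linked independently, each with probability at most $1/f$. Chernoff's inequality bounds the total failure probability by $2(n+1)^fe^{-\sqrt n/(3f)}=o(1)$.

For (N3), take five disjoint teams in cyclic order, and require each index to be the head of unit arcs from the two preceding teams. This has probability $a^{-10p}$. By greedy selection, an $f$-set contains $cf^2$ subsets of size $5p$ that pairwise share at most one index, where $c=c(m)>0$. These give independent trials. The total failure probability is at most $n^f\exp(-cf^2a^{-10p})=o(1)$. □

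Fix such a network. When we choose *new* indices, we take them one at a time from $W$ by (N1). They form the stated arcs, and no others, with the indices under consideration. Define
$$F^0_i(x)=-x_i^p+\sum_{\text{arcs }(i,J)}\ell(i,J)\,x^J.$$
Fix $o\in W$. For each $i\ne o$, use (N1) to choose a unit arc $(i,J_i)$ with $o\in J_i\subseteq W$. Let $\Sigma$ consist of the diagonal positions and the positions $(i,x^{J_i})$.

A *test* consists of a set $S$ of at most $K$ indices, a *root* $z\in S$ and a vector $x^S$ with support $S$, such that:

- $F^0_i(x^S)=0$ and $\frac12\le x^S_i\le2$ for $i\in S$;
- $x^S$ equals 1 at $z$ and at $m$ or more indices of $S\cap W$;
- every index of $S$ can be reached from $z$ by steps from a member of a tail to its head, along arcs in $S$ with labels at least $2^{-m}$.

At $x^S$, the numbers $\delta_{ij}+x_j\partial_jF^0_i/(px_i^p)$ form a stochastic matrix on $S$. Its Markov chain reaches $z$ within $K$ steps with probability bounded below. Hence the Jacobian on $S\setminus\{z\}$ has a nonpositive inverse of norm $O(1)$. So there is a unique $y^S\in\mathbb R^S$ with
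$$y^S_z=1,\qquad\sum_{i\in S}y^S_i\,\partial_jF^0_i(x^S)=0\quad(j\in S\setminus\{z\}),$$
and $0\le y_i^S=O(1)$. For $E\in\mathcal P$ put
$$\nu_S(E)=\sum_{i\in S}y^S_iE_i(x^S).$$

**Example 3.2.** A *cycle* is a union $Z$ of disjoint teams $Z_1,\dots,Z_r$, with $r\in\{4,5\}$, whose only arcs are unit arcs $(i,Z_k)$ for all $i\in Z_{k+1}$, with subscripts modulo $r$. It is a test for any root, with $x^Z=y^Z=1$ on $Z$. By (N1), every index lies in a cycle. If we add indices that occur in no tail of an arc with head in $Z$, then $y$ is zero on the added indices.

The next lemma says that tests detect every perturbation vanishing on $\Sigma$.

**Lemma 3.3.** *There are a constant $\kappa=\kappa(m)$ and a finite family $\mathcal T$ of tests with roots in $W$ such that*
$$\|E\|\le\kappa\max_{S\in\mathcal T}|\nu_S(E)|\qquad\text{whenever }E\text{ vanishes on }\Sigma.$$
*To bound one coefficient whose index set is an $m$-set carrying no arc, a fixed subfamily of $O(1)$ tests suffices.*

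*Proof.* The family consists of all the tests built below, each rooted at a new index in a team of its cycle. Let $\theta$ be the maximum in the statement. Write $\approx$ for equality up to $O(\theta)$.

*Step 1: index sets $I$ with $|I|\ge2$ that carry no arc.* We use downward induction on $|I|\leq m$. Fix a set $J$ with $|J|=|I|-1$, and values $\xi_j\in\{2^{-a/p}:a=0,\dots,p\}$ for $j\in J$. Call $i\notin J$ *free* if $J\cup\{i\}$ carries no arc. For such $i$, let $\varphi(i)$ be the sum of the terms of $E_i$ with index set $J\cup\{i\}$, evaluated at $x_i=1$ and $x_J=\xi$.

Let $Z$ be a cycle disjoint from $J$. Suppose that the only other arcs in $Z\cup J$ are $(j,Z_1)$, with label $\xi_j^p$, for $j\in J$. Each $Z\cup J'$ with $J'\subseteq J$ is a test. The alternating sum of $\nu_{Z\cup J'}(E)$ over $J'$ retains exactly the terms, in rows of $Z$, that contain every variable of $J$.

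These terms have index sets $J\cup X$ with $\emptyset\ne X\subseteq Z$. Let $\psi(Z_1)$ be the total of those with $X\subseteq Z_1$. If $X\not\subseteq Z_1$, then $J\cup X$ carries no arc, and induction applies when $|X|\ge2$. Therefore
$$\psi(Z_1)+\sum_{i\in Z\setminus Z_1}\varphi(i)\approx0.\tag{3.1}$$

Given two free indices $i,i'$, choose new indices that form such a cycle with either one of them placed in $Z_3$. Subtracting the two relations (3.1) gives $\varphi(i)\approx\varphi(i')$. Next take new cycles with four and five teams and the same $Z_1$. They give $\psi(Z_1)+3p\varphi(i)\approx0$ and $\psi(Z_1)+4p\varphi(i)\approx0$. Hence $\varphi(i)\approx0$ for every free $i$.

Interpolation in $\xi$ shows that each coefficient of $\varphi(i)$ is $O(\theta)$. When $|I|=m$, no induction is needed and only $O(1)$ tests are used.

*Step 2: a row in the tail of an arc.* Let $(j,J)$ be an arc and $i\in J$. Exactly one coefficient of $E_i$ has index set $J\cup\{j\}$. Call it $e$. Take a cycle $Z$ with $i\in Z_3$ and all other indices new, and with unit arcs $(j',Z_1)$ for $j'\in J\setminus\{i\}$.

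If $\ell(j,J)=1$, compare the tests $Z\cup J$ and $Z\cup J\cup\{j\}$. By Step 1, $e\approx0$. For any other label, prescribe also a unit arc $(j,Z_1)$, so that $1\le x_j\le2$. The additional terms belong to the unit case, and again $e\approx0$.

Put $e(i,J)=E[i,x^J]$. Since $E$ has zero diagonal, we now have
$$\sum_{\text{arcs }(i,J)\text{ in }S}y^S_i\,e(i,J)\,(x^S)^J\approx0\qquad(S\in\mathcal T).\tag{3.2}$$

*Step 3: unit arcs.* Let $(i,J)$ and $(i',J)$ be unit arcs. With new $Z',Z_3,Z_4$, form the cycle $J,\ Z'\cup\{i\},\ Z_3,\ Z_4$, and the same cycle with $i'$ in place of $i$. By (3.2),
$$e(i,J)-e(i',J)\approx\sum_{c\in Z_3}\big(e(c,Z'\cup\{i'\})-e(c,Z'\cup\{i\})\big).$$
The same new indices can serve two common tails $J$. So the left side is independent of $J$ up to $O(\theta)$.

Any three indices are heads of unit arcs with a common tail. Comparing with $o$, we obtain numbers $u_i$, with $u_o=0$, such that $e(i,J)-e(i',J)\approx u_i-u_{i'}$. Let $\bar u_J$ be the mean of $u$ on $J$. Then there are numbers $r(J)$ such that, on unit arcs,
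$$e(i,J)\approx u_i-\bar u_J+r(J).$$

On a cycle, (3.2) gives $\sum_kr(Z_k)\approx0$. Any two tails can be completed to cycles by the same three new teams. So all the $r(J)$ agree up to $O(\theta)$, and hence $r(J)\approx0$.

Finally, $e(i,J_i)=0$ and $o\in J_i$ give $\max|u_i|\le(1-1/p)\max|u_i|+O(\theta)$. Thus $e(i,J)\approx0$ on all unit arcs.

*Step 4: other labels.* Consider two or three arcs $(i,H_k)$ with disjoint tails and labels $\ell_k$ summing to 1, and with no other arc in their union. Choose new teams $Z_1,Z_4$ and a new $(p-1)$-set $Z'$. Prescribe unit arcs from $Z_1$ to every member of every $H_k$, from $H_1$ to every member of $Z'$, from $Z'\cup\{i\}$ to every member of $Z_4$, and from $Z_4$ to every member of $Z_1$.

This is a test with $x=1$, which we root in $Z_1$. The vector $y$ equals $(\ell_1+p-1)/p$ on $H_1$, equals $\ell_k/p$ on the other $H_k$, and equals 1 elsewhere. By (3.2) and Step 3,
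$$\sum_ke(i,H_k)\approx0.\tag{3.3}$$

Let $M(\ell)$ be the largest $|e(i,J)|$ over arcs with label $\ell$. By (3.3), $M(1-\ell)\le M(\ell)+O(\theta)$.

Now let $\ell=2^{-l}$ with $l<L$, and take an arc with label $\ell/2$ and coefficient $e_1$. Add arcs with the same head, new tails and labels $\ell/2$, $1-\ell/2$, $1-\ell$. Call their coefficients $e_2,e_3,e_4$. If $\ell=1$, omit the last arc and put $e_4=0$. By (3.3),
$$e_1+e_3\approx0,\qquad e_2+e_3\approx0,\qquad e_1+e_2+e_4\approx0.$$
Hence $M(\ell/2)\le\frac12M(\ell)+O(\theta)$. Since $M(1)=O(\theta)$, all the $M(\ell)$ are $O(\theta)$, uniformly in $L$. □

### 3.2 Exponentially many hypersurfaces

We next need small systems with nearly $m$ solutions per variable and with leading part close to $(-u_i^p)_i$.

**Lemma 3.4.** *For every $c>0$ there are an integer $b$, a homogeneous polynomial map $\Omega:\mathbb R^b\times\mathbb R\to\mathbb R^b$ of degree $p$, and a finite set $Y\subset\mathbb R^b_+$ with $Q:=|Y|>q_1^b$, such that:*

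(i) *$\Omega_i(u,0)+u_i^p$ has no term in $u_i^p$, and its coefficients have absolute value at most $c$;*

(ii) *$\Omega_i(u,t)\ge0$ whenever $u\ge0$, $t\ge0$ and $u_i=0$;*

(iii) *if $u\in Y$ has support $I$, then $\Omega_I(u,1)=0$ and $\partial\Omega_I/\partial u_I$ is nonsingular at $(u,1)$.*

*Proof.* For odd $p$, take $b=1$, $\Omega=\prod_{k=1}^p(kt-u)$ and $Y=\{0,\dots,p\}$.

For even $p$, choose a large integer $r$ and then a much larger prime $M$. Use one variable for each point $j$ of the plane $\mathbb F_M^2$, and one for each line $\pi$ in $r$ fixed directions. Thus $b=M^2+rM$. Put $g_\pi=t+r^{-1/2}\sum_{j\in\pi}u_j$ and
$$\Omega_\pi=g_\pi^p-u_\pi^p,\qquad\Omega_j=\prod_{k=1}^p(kt-u_j)-2r^{-1/2}u_j^{p-1}\sum_{\pi\ni j}(g_\pi-u_\pi).$$

The coefficient of $u_j^p$ in $\Omega_j$ is $1-2=-1$. Two points share at most one line, so the off-diagonal coefficients at $t=0$ are $O(r^{-1/2})$. This proves (i), and (ii) is immediate.

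Let $Y$ consist of the vectors with $u_j\in\{0,\dots,p\}$ and $u_\pi=g_\pi(u,1)$. In the coordinates $u_j$ and $u_\pi-g_\pi$, the Jacobian in (iii) is triangular with nonzero diagonal. Finally, $Q=m^{M^2}>q_1^b$ for large $M$. □

Choose a large integer $l_0$ and then a small $\gamma>0$, both depending only on $m$, as required in the proof of Lemma 3.5. Apply Lemma 3.4 with $c=\gamma^2$. Since $b$ does not depend on $n$, we may assume that $b$ divides $|U|$. Split $U$ into *blocks* of size $b$. Put
$$\zeta=2^{-L/m},\quad\omega=n^{-2},\quad\eta=\zeta^pn^{-4},\quad\rho=\zeta^pn^{-5},\quad\varepsilon=2^{-L},\quad t(x)=\sum_{w\in W}x_w.$$
Then $\frac12n^{-10}\le\zeta\le n^{-10}$ and $\varepsilon\le\rho n^{-5}$.

Obtain $F^1$ from $F^0$ by two changes. In each row $i\in W$, subtract $\gamma x_i^p$. In each row $i\in U$, replace $-x_i^p$ by $\Omega_i(x_{\rm block},\omega t(x))$, using the block of $i$. Then define
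$$F^2=F^1+\eta\,t(x)^p\mathbf 1_n,\qquad\mathbb B=\{F:\ \|F-F^2\|\le\rho,\ F=F^2\text{ on }\Sigma\}.$$
The set $\mathbb B$ lies in the larger ball $\mathbb D=\{F:\|F-F^1\|\le2\,p!\,\eta\}$. By Lemma 3.4(ii),
$$F_i(x)\ge\eta\,t(x)^p-\rho\|x\|_1^p\qquad(F\in\mathbb B,\ x\ge0,\ x_i=0).\tag{3.4}$$

Fix a test $S$ with root $z$. Select $k$ blocks that miss $S$ and contain no index linked to $S\cap W$. By (N2), we can use the same $k=(1-o(1))n/b$ for all tests, with $k$ a multiple of $Q$. In particular $Q^k\ge q_1^n$.

If $z\notin W$, put $V_S=\emptyset$. If $z\in W$, fix a team $H\subseteq (S\cap W)\setminus\{z\}$ on which $x^S=1$, and a $(p-1)$-set $H'\subset H$. For each *level* $l=l_0,\dots,L$, put $a=\lfloor l/m\rfloor$. By (N1), choose three indices $v\in V\setminus S$ whose only arcs with $S\cap W$ are
$$(v,H)\ \text{ with label }2^{-pa},\qquad(z,H'\cup\{v\})\ \text{ with label }2^{a-l}.$$
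Let $V_S$ be the set of all these indices. Adding one of them to the support will raise row $z$ by about $2^{-l}$.

A *state* is a pair $(T,s)$ with $T\subseteq V_S$ and $s\in Y^k$. We regard $s$ as a vector on the selected blocks, and put $R=S\cup T\cup\operatorname{supp}s$.

**Lemma 3.5.** *For every state there is a smooth map $F\mapsto x=x_{T,s}(F)\ge0$ on $\mathbb D$, independent of the row $F_z$, such that*
$$\operatorname{supp}x=R,\qquad x_z=1,\qquad F_i(x)=0\quad(i\in R\setminus\{z\}).$$
*Put $h_{T,s}(F)=F_z(x)$. Then the following statements hold.*

(a) *On the selected blocks, $x=\omega(t_Ss+O(n^{-4}))$ coordinatewise, where $t_S$ is of order one and depends only on the test. If $F\in\mathbb B$, then $F_i(x)>0$ for $i\notin R$.*

(b) *If $z\in W$, then $|h_{T,s}'(F)E-\nu_S(E)|\le\|E\|/(2\kappa)$ for all $F\in\mathbb D$ and $E\in\mathcal P$.*

(c) *If $z\in W$, $F\in\mathbb B$ and $|\tau|\le\gamma/4$, then for each $s$ there is $T$ with $\tau-2\varepsilon\le h_{T,s}(F)\le\tau$.*

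*Proof.* First let $F=F^1$. The equations in $S\setminus\{z\}$ involve only $x_S$, and they differ from those of $F^0$ by $O(\gamma)$. So they have a solution $x^S+O(\gamma)$. Let $t_S$ be the value of $t$ there. The remaining equations are solved by $x_v=2^{-a}(x^H)^{1/p}$ on $T$, and by $\omega t_Ss$ on the selected blocks.

For $T=\emptyset$, the value of row $z$ is
$$h_0=-\gamma\sum_{i\in S\cap W}y^S_i(x^S_i)^p+O(\gamma^2)+o(1).$$
If $z\in W$ and $\gamma$ is small, then $-2^{-l_0-1}\le h_0\le-\gamma/2$.

Define weights $w_i=1$ on $S$, $w_v=2^{-a}$ on $T$, and $w_i=\omega$ on the blocks. Then $w_i\ge\zeta$ and $\sum w_i=O(1)$. Substitute $x_i=w_i\xi_i$ and divide equation $i$ by $w_i^p$.

The resulting system for $F^1$ is block triangular. Each index of $T$, and each block, depends only on itself and on $S$. In the maximum norm, the inverse Jacobian and the second derivatives are therefore bounded independently of $n$. Passing to $F\in\mathbb D$ changes the system by $O(\eta\zeta^{-p})=O(n^{-4})$ in the $C^1$ norm on bounded sets.

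The contraction principle now gives a unique solution in a ball of fixed radius, with $\xi$ moved by $O(n^{-4})$. It depends smoothly on $F$. Since $\|x\|_1=O(1)$ and $t(x)\ge1$, inequality (3.4) completes the proof of (a).

(b) Implicit differentiation gives $h_{T,s}'(F)E=\sum_{i\in R}y_iE_i(x)$, where
$$y_z=1,\qquad\sum_{i\in R}y_i\partial_jF_i(x)=0\quad(j\in R\setminus\{z\}).$$
Let $y^1$ solve these equations with $F^1$ in place of $F$, at the same $x$. In the maximum operator norm, the two Jacobians differ by $O(n\eta)$, and the inverse Jacobian of $F^1$ is $O(\zeta^{-p})$. So $\|y-y^1\|_1=O(n^{-3})\|y\|_1$.

The columns of the selected blocks show that $y^1=0$ there. The column of $v\in T$ gives
$$px_v^{p-1}y^1_v=2^{a-l}x^{H'},\qquad\text{so}\qquad y^1_v=O(2^{pa-l})=O(2^{-l/m}).$$
The columns of $S$ then give $y^1_S=y^S+O(2^{-l_0}+\gamma)$. Summing over the levels,
$$\|x-x^S\|_1+\|y-y^S\|_1=O(2^{-l_0/m}+\gamma)+o(1).$$
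This proves (b) for large $l_0$ and small $\gamma$.

(c) Let $v\in V_S\setminus T$ have level $l$, and put $\bar x=x_{T\cup\{v\},s}(F)$. In the polynomial map $F-F^1$, replace $x_v$ by $x_v+\bar x_vx_z$. Add $F^1$ and call the result $\tilde F$. Then $\|\tilde F-F\|=O(2^{-a})\,\eta$, so $\tilde F\in\mathbb D$.

On vectors supported in $R\cup\{v\}$, the variable $x_v$ enters no row of $F^1$ in $R$ except row $z$. By uniqueness, setting $\bar x_v$ to zero gives $x_{T,s}(\tilde F)$. Hence, using (b),
$$h_{T\cup\{v\},s}(F)=h_{T,s}(\tilde F)+2^{a-l}\bar x_v\bar x^{H'}=h_{T,s}(F)+O(2^{-a}\eta)+2^{-l}(1+O(\gamma)).$$
Since $2^{a-l}\ge\zeta^p/2$, adding $v$ raises $h$ by between $0.9\cdot2^{-l}$ and $1.1\cdot2^{-l}$.

Start from $T=\emptyset$, where $h=h_0+O(\eta)$ and thus $0<\tau-h\le2.2\cdot2^{-l_0}$. Run through $V_S$ by increasing level, and add an index whenever this keeps $h\le\tau$. If $\tau-h\le2.2\cdot2^{-l}$ before level $l$, then one of its three indices is rejected. So $\tau-h\le1.1\cdot2^{-l}$ afterwards. At the end, $0\le\tau-h\le1.1\varepsilon$. □

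By (a), if $F\in\mathbb B$ and $h_{T,s}(F)=0$, then $x_{T,s}(F)$ spans a complementary ray. For a fixed test, different $s$ give different rays. By (c), we can always arrange $h_{T,s}(F)>0$, so every $F\in\mathbb B$ is $S_0$. Put $\delta=7\kappa\varepsilon$, and note that $\delta=o(\rho)$.

**Lemma 3.6.** *If $F,G\in\mathbb B$ and $\|G-F\|\ge\delta$, then there is a test in $\mathcal T$ such that, for every $s\in Y^k$, some $T$ satisfies $h_{T,s}(F)\,h_{T,s}(G)<0$.*

*Proof.* By Lemma 3.3, choose $S$ with $|\nu_S(G-F)|\ge\|G-F\|/\kappa$. By Lemma 3.5(b), every difference $h_{T,s}(G)-h_{T,s}(F)$ has the sign of $\nu_S(G-F)$ and absolute value at least $3.5\varepsilon$. By Lemma 3.5(c), we can give $h_{T,s}(F)$ the opposite sign and an absolute value in $[\varepsilon,3\varepsilon]$. □

### 3.3 The main theorem

Call $F\in\mathcal P$ *admissible* if its coefficients on $\Sigma$ have the same strict signs as those of $F^2$. An admissible $F$ has a unique scaling $N(F)$ that agrees with $F^2$ on $\Sigma$.

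Indeed, by homogeneity we may take $d_o=1$. The diagonal determines $r$ from $d$. The remaining conditions prescribe
$$p\log d_i-\sum_{j\in J_i}\log d_j\qquad(i\ne o),$$
and this linear system is strictly diagonally dominant because $o\in J_i$. In particular, $N$ is continuous. Each $r_i$ and $d_j$ is a constant times a product of real powers of the absolute values of the coefficients on $\Sigma$.

The next lemma handles degenerating scalings. It is here that the degree of the pencil matters.

**Lemma 3.7.** *Let $P_\lambda\in\mathcal P$ be a polynomial of degree at most two in $\lambda$. Suppose that, for $\lambda<\lambda_1$ near $\lambda_1$, the map $P_\lambda$ is admissible and $N(P_\lambda)\in\mathbb B$, but that $P_{\lambda_1}$ is not admissible. If $m=3$, suppose also that no diagonal coefficient has a double root at $\lambda_1$. Then $P_{\lambda_1}$ has at least $Q^k$ complementary rays.*

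*Proof.* Write $P_\lambda(x)=\operatorname{diag}(r)G_\lambda(\operatorname{diag}(d)x)$, with $G_\lambda\in\mathbb B$ and $d_o=1$. As $\lambda\uparrow\lambda_1$, the functions $r_i$ and $d_j$ are asymptotic to positive multiples of $(\lambda_1-\lambda)^{\alpha_i}$ and $(\lambda_1-\lambda)^{\beta_j}$, for some real exponents.

Three kinds of coefficient are bounded away from zero on $\mathbb B$: diagonal coefficients, those of unit arcs, and those at positions $(j,x_w^p)$ with $w\in W$. At such a position $(i,x^\mu)$, the coefficient of $P_\lambda$ vanishes at $\lambda_1$ to order exactly
$$\alpha_i+\beta^T\mu\in\{0,1,2\}.\tag{3.5}$$

For any $i\ne j$, property (N1) gives two unit arcs $(w,Z'\cup\{i\})$ and $(w,Z'\cup\{j\})$. So $\beta_i-\beta_j$ is an integer. For any $j$ and any $w\in W$, the orders at $(j,x_j^p)$ and $(j,x_w^p)$ differ by $p(\beta_j-\beta_w)$. If $p\ge3$, this forces $\beta_j=\beta_w$. If $p=2$, it forces $\beta_j\le\beta_w$, since the diagonal has no double root. As $\beta_o=0$, in both cases $\beta=0$ on $W$ and $\beta\le0$ elsewhere.

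Suppose that some $\beta_j<0$. Each $i\in W$ is the head of a unit arc whose tail contains $j$, so (3.5) gives $\alpha_i>0$. Let $x\ge0$ be supported in $W$. Then the rows of $P_{\lambda_1}(x)$ in $W$ vanish. The other rows are nonnegative, by (3.4) and passage to the limit. So there are infinitely many complementary rays.

Otherwise $\beta=0$, and (3.5) gives $\alpha\ge0$. Passing to a subsequence,
$$P_{\lambda_1}(x)=\operatorname{diag}(r^*)\,G(\operatorname{diag}(d^*)x),\qquad G\in\mathbb B,\quad d^*>0,\quad r^*\ge0.$$
This map is not admissible, so $r^*_z=0$ for some $z$. Apply Lemma 3.5(a) to a cycle with root $z$. The $Q^k$ vectors $x_{\emptyset,s}(G)$ satisfy the complementarity conditions for $G$ in every row except possibly $z$. Row $z$ of $P_{\lambda_1}$ is zero. Hence the vectors $\operatorname{diag}(d^*)^{-1}x_{\emptyset,s}(G)$ span distinct complementary rays of $P_{\lambda_1}$. □

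Let $\mathcal E$ be the set of positions outside $\Sigma$ whose monomial contains no variable from $V$.

**Lemma 3.8.** *For almost every $E$ supported on $\mathcal E$ with coefficients in $[0,\rho]$, the map $F=F^2+E$ is $R_0$ and has degree zero.*

*Proof.* Consider a possible support $R$ of a complementary ray. If $|R\setminus V|\le1$, then $R$ contains no arc. Take the row of the index in $R\setminus V$, or any row of $R$ if there is no such index. This row reduces to its negative diagonal term, so no complementary ray has support $R$.

If $|R\setminus V|\ge2$, then each row $i\in R$ has a position $(i,x_j^p)\in\mathcal E$ with $j\in R$. So a given complementary ray imposes $|R|$ independent conditions on $E$. The rays depend on $|R|-1$ parameters. Thus $F$ is $R_0$ for almost every $E$.

Apply (2.1) with $c>0$. Let $x$ occur in the sum, and put $X=W\cap\operatorname{supp}x$. Suppose that $|X|\ge f$. Take $X'$ as in (N3), and $i\in X'$ with $x_i$ smallest. Then $F_i(x)\ge(1-\gamma)x_i^p>0$, which contradicts $F_i(x)+c_i=0$. Hence $|X|<f$.

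By (N2), there is a first index $v\in V$ not linked to $X$. Fix all coordinates except $x_v$. Then $F_v+c_v$ is a positive constant minus $x_v^p$. The only other rows that depend on $x_v$ lie in $W\setminus X$, and there $F_i+c_i>0$ for all $x_v\ge0$.

Switching $x_v$ between zero and the positive root is therefore an involution on the terms of (2.1). It preserves $X$ and reverses the sign of the determinant. So $\deg F=0$. □

**Theorem 3.9.** *Let $m\ge3$ and $1<q<m$. For all sufficiently large $n$ there is a nonempty open set $\mathcal U\subset\mathbb R^{[m,n]}$ of $R_0$-tensors of degree zero with the following property. Let $\mathcal C\in\mathcal U$, and suppose that either*

(i) *$\mathcal A$ is strictly copositive, or*

(ii) *$\mathcal A$ is not an $S_0$-tensor and, if $m=3$, has nonnegative diagonal entries.*

*Then for every $\mathcal B\in\mathbb R^{[m,n]}$, TQEiCP$(\mathcal A,\mathcal B,\mathcal C)$ has at least $q^n$ solutions with $\lambda>0$ and at least $q^n$ solutions with $\lambda<0$. For almost every $\mathcal B$, their eigenvalues are distinct. Moreover,*
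$$\lim_{n\to\infty}\operatorname{sol}(m,n)^{1/n}=m.$$

*Proof.* Let $\mathcal U$ consist of the admissible $R_0$-tensors $\mathcal C$ of degree zero with $\|N(\mathcal C)-F^2\|<\rho/2$. This set is open, and it is nonempty by Lemma 3.8.

Let $[0,\lambda_1)$ be the largest interval on which $P_\lambda$ is admissible and $\|N(P_\lambda)-N(\mathcal C)\|<\delta$. On this interval $N(P_\lambda)\in\mathbb B$, so $P_\lambda$ is $S_0$ and has negative diagonal. If $\lambda_1=\infty$, then $\mathcal A=\lim P_\lambda/\lambda^2$ is $S_0$ and has nonpositive diagonal. This contradicts both (i) and (ii). Hence $0<\lambda_1<\infty$.

Suppose that $P_{\lambda_1}$ is admissible. Then $\|N(P_{\lambda_1})-N(\mathcal C)\|=\delta$. By Lemma 3.6 and the intermediate value theorem, each $s\in Y^k$ gives a complementary ray of some $P_\lambda$ with $0<\lambda<\lambda_1$. Two values of $s$ that give the same $\lambda$ give different rays. So we obtain $Q^k\ge q^n$ solutions.

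If $P_{\lambda_1}$ is not admissible, Lemma 3.7 gives $Q^k$ solutions with $\lambda=\lambda_1$. Its extra hypothesis holds for $m=3$, because a polynomial $a\lambda^2+b\lambda+c$ with $a\ge0>c$ has no double root.

Replacing $\mathcal B$ by $-\mathcal B$ gives the solutions with $\lambda<0$. The last two assertions follow from Proposition 2.2(i), since $q<m$ is arbitrary. □

The substitution $\lambda\mapsto1/\lambda$ exchanges $\mathcal A$ and $\mathcal C$. So the conclusion also holds when $\mathcal A\in\mathcal U$ and $\mathcal C$ satisfies (i) or (ii).

We now show that the open set in Theorem 3.9 does not exist when $m=2$ and $q>3/2$. The matrices in the next proposition are dense.

**Proposition 3.10.** *If all minors of $C\in\mathbb R^{n\times n}$ are nonzero, then there is a matrix $B$ such that the problem for $\lambda^2I+\lambda B+C$ has at most $2(3/2)^n+n$ solutions.*

*Proof.* Let $\Theta=\operatorname{diag}(t_i)$ with $t_i=\sigma_iM^i$, where the $\sigma_i$ are independent uniform signs and $M\to\infty$. Take $B=-C\Theta-\Theta^{-1}$. The pencil is then $(C-\lambda\Theta^{-1})(I-\lambda\Theta)$.

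For a solution, put $u=(I-\lambda\Theta)x$ and $S=\operatorname{supp}u$. The case $u=0$ gives the $n$ solutions $(1/t_i,e_i)$. Otherwise $\det(C-\lambda\Theta^{-1})_{SS}=0$. In this polynomial, the coefficient of $\lambda^j$ is dominated by the term using the $j$ smallest indices of $S$. So there is one simple root for each $k\in S$, namely
$$\lambda=t_k\left(\frac{\det C_{S'}}{\det C_{S'\setminus\{k\}}}+o(1)\right),\qquad S'=\{i\in S:i\ge k\},$$
where $C_{S'}$ denotes a principal submatrix. Since $|\lambda t_i|\to\infty$, we have $\operatorname{supp}x=S$ and $\operatorname{sign}u_i=-\sigma_i\operatorname{sign}\lambda$ on $S$.

The equations $(Cu)_i=(\lambda/t_i)u_i$ on $S$ show that $u/\|u\|_2=\pm v+o(1)$. Here $v$ is a fixed unit vector supported on $S'$ with $(Cv)_{S'\setminus\{k\}}=0$. Since the minors are nonzero, $v_i\ne0$ on $S'$ and $(Cv)_i\ne0$ off $S'$. So a solution requires $\sigma_{S'}=\pm\operatorname{sign}v_{S'}$, which has probability $2^{1-|S'|}$.

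The signs $\sigma$ and the set $S'$ determine the signs of $\lambda$ and of $u_k$. An index $i<k$ belongs to $S$ exactly when $(Cu)_i<0$. Hence $\sigma$ and $S'$ determine $S$, and therefore the solution. The expected number of solutions is thus at most $n+\sum_{S'}2^{1-|S'|}\le n+2(3/2)^n$. □

## 4 Components of the Set of $R_0$-Tensors

By Proposition 2.2(iii), any two different components give a solvability condition that does not involve $\mathcal B$. We now count the components by refining Lemma 3.5(c) to an exponentially small scale.

Choose $F=F^2+E$ at random, with $E$ supported on $\mathcal E$ and with independent coefficients. For $z\in W$ and $i\in U$, put
$$E[z,x_z^{p-1}x_i]=\rho/4+(\rho/n)g_{zi},$$
where $g_{zi}$ is standard Gaussian. The other coefficients are uniform on $[0,\rho/4]$. With probability $1-o(1)$, all $|g_{zi}|\le n/8$. In that event $\|E\|<\rho/2$, and $F$ is almost surely $R_0$ of degree zero by Lemma 3.8.

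Put $\Delta=q_1^{-n}$. Call a test in $\mathcal T$ *fine* for $F$ if its numbers $h_{T,s}(F)$ include one in $(0,\Delta)$ and one in $(-\Delta,0)$.

**Lemma 4.1.** *Each test in $\mathcal T$ is fine with probability $1-o(1)$, uniformly over the tests.*

*Proof.* Let $g\in(\mathbb R^b)^k$ collect the $g_{zi}$ on the selected blocks, where $z$ is the root. Let $\Pi$ be the orthogonal projection that subtracts the mean of the $k$ blocks. Condition on everything except $\Pi g$, and let $\bar F$ be $F$ with $\Pi g$ set to zero. With probability $1-o(1)$, both $F$ and $\bar F$ lie in $\mathbb B$.

Consider only those $s$ that use each element of $Y$ exactly $k/Q$ times. There are at least $Q^k/(k+1)^Q$ of them. For each, use Lemma 3.5(c) to choose $T$ with $|h_{T,s}(\bar F)|\le2\varepsilon$. Let $x_s$ be the restriction of $x_{T,s}(\bar F)$ to the selected blocks. Since this vector does not depend on row $z$,
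$$h_{T,s}(F)=h_{T,s}(\bar F)+(\rho/n)\langle g,\Pi x_s\rangle.$$
We use this formula for all values of $g$.

These variables are jointly Gaussian. By Lemma 3.5(a), their standard deviations $\sigma_s$ are of order $\rho n^{-5/2}$, which is much larger than $\varepsilon$ and $\Delta$. So each lies in $(0,\Delta)$ with probability $(1+o(1))\Delta/(\sqrt{2\pi}\sigma_s)$. If $X$ counts those that do, then $\mathbb EX\to\infty$, because $Q>q_1^b$.

Up to $O(n^{-4})$, the correlation $r_{ss'}$ is the cosine of the angle between $\Pi s$ and $\Pi s'$. These vectors have the same norm, of order $\sqrt n$, and their entries lie in a fixed finite set. Fix $s$. Except for at most two choices of $s'$, it follows that $(1-r_{ss'}^2)^{-1/2}=O(\sqrt n)$.

For uniformly random $s'$, the variance formula for sampling without replacement gives $\mathbb E\,r_{ss'}^2=O(1/n)$. So $|r_{ss'}|>n^{-1/8}$ for only a fraction $O(n^{-3/4})$ of the $s'$. Hence the mean of $(1-r_{ss'}^2)^{-1/2}$ over the nonexceptional $s'$ is $1+o(1)$.

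The joint density of two of the variables is at most $\big(2\pi\sigma_s\sigma_{s'}\sqrt{1-r_{ss'}^2}\big)^{-1}$. Therefore
$$\mathbb EX^2\le2\,\mathbb EX+(1+o(1))(\mathbb EX)^2.$$
By Chebyshev's inequality, $X>0$ with probability $1-o(1)$. The interval $(-\Delta,0)$ is treated in the same way. □

**Theorem 4.2.** *Fix $m\ge3$. As $n\to\infty$, the number of connected components of the set of $R_0$-tensors in $\mathbb R^{[m,n]}$ is*
$$m^{(1+o(1))\,n^{m+1}/(m-1)!}.$$
*The same formula holds for the number of components of degree zero.*

*Proof.* Since $D\sim n^m/(m-1)!$, the upper bound follows from Proposition 2.2(ii). It remains to find $q^{nD}$ components of degree zero.

For an $R_0$ map $F\in\mathbb B$, let its *sign vector* list the signs of all $h_{T,s}(F)$ over all tests in $\mathcal T$. Suppose that $\|F-F^2\|<\rho/2$, and that $G\in\mathbb B$ lies in the same component. Join $F$ to $G$ by a polygonal path of $R_0$ maps.

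This path stays admissible, and its image under $N$ stays within $\delta$ of $F$. Otherwise, Lemma 3.6 or Lemma 3.7, applied at the first failure, would give a point of the path that is not $R_0$. No $h_{T,s}$ vanishes along the image. Hence $F$ and $G$ have the same sign vector, and it suffices to count sign vectors.

Let $\Gamma_0\subset\mathcal E$ be the set of positions whose index set is an $m$-subset of $U$. Then $|\Gamma_0|=(1-o(1))D$. Lemma 3.3 assigns $O(1)$ tests to each such position. Let $\Gamma(F)$ consist of the positions in $\Gamma_0$ for which all these tests are fine.

Call the random map $F$ *good* if it is $R_0$ of degree zero, $\|F-F^2\|<\rho/2$, and $|\Gamma(F)|\ge(1-o(1))D$. For a suitable $o(1)$, Lemma 4.1 and Markov's inequality show that $F$ is good with probability at least $1/2$. Fix the coefficients outside $\Gamma_0$ so that this remains true conditionally.

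Let $F$ and $G$ be good maps with the same sign vector that agree outside $\Gamma(F)$. The largest coefficient of $G-F$ is at a position in $\Gamma(F)$. So some test that is fine for $F$ satisfies $|\nu_S(G-F)|\ge\|G-F\|/\kappa$. By Lemma 3.5(b), all its $h_{T,s}$ move in one direction by at least $\|G-F\|/(2\kappa)$. None changes sign, so $\|G-F\|\le2\kappa\Delta$.

By Fubini's theorem, the good maps with a given sign vector and a given set $\Gamma(F)=\Gamma$ have probability at most $(8\kappa\Delta/\rho)^{|\Gamma|}$. There are at most $2^D$ sets $\Gamma$, and $\rho\ge n^{-O(1)}$. Hence the good maps have at least
$$2^{-D-1}\left(\frac{\rho\,q_1^n}{8\kappa}\right)^{(1-o(1))D}\ge q^{nD}$$
different sign vectors. □

## 5 Conclusions

For every fixed order $m\ge3$, the leading and constant tensors can force $m^{n-o(n)}$ solutions of TQEiCP for each sign of $\lambda$, whatever the middle tensor is. This matches the generic upper bound on the exponential scale, and it can happen when the two degrees agree. The $R_0$-tensors of degree zero alone split into $m^{(1+o(1))n^{m+1}/(m-1)!}$ components, any two of which force solvability.

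The tensors in $\mathcal U$ are $S_0$-tensors. It remains open how many solutions can be forced when both hypotheses of [10] hold together. We also leave open the symmetric case, the exact rate for matrices, and the number of distinct eigenvalues that can be forced for every $\mathcal B$.
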